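# Sublinear Algorithms and Matching Lower Bounds for $(1+\epsilon)$-Approximation $k$-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many entries of an $n\times d$ data matrix must be read to solve $k$-means clustering. The goal is to come within a factor $1+\epsilon$ of the best clustering whose clusters have at least $\alpha n/k$ points each. We give two algorithms. The first finds the centers by reading $O(\frac{dk}{\alpha}(\frac1\epsilon+\log k))$ entries, plus a number independent of $n$ and $d$. The second also assigns every point to a center, reading only $\tilde O(k/\epsilon)$ further entries per point on average. We prove matching lower bounds. Hence, for large $n$ and $d\ge k/\epsilon$, the problem takes $\tilde\Theta\big((n+\frac d\alpha)\frac k\epsilon\big)$ entries. Both terms are linear in $1/\epsilon$, although sampling whole points and searching for nearest centers each require $1/\epsilon^2$.

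**Keywords:** $k$-means, clustering, sublinear algorithms, query complexity

## 1 Introduction

The input to $k$-means clustering is a multiset $P$ of $n$ points in $\Re^d$, stored as an $n\times d$ matrix. A solution consists of a set $K$ of at most $k$ centers and an assignment $\varphi:P\to K$. Its cost is

$$\triangle(\varphi)=\frac1n\sum_{x\in P}\|x-\varphi(x)\|^2 .$$

When only the centers are requested, each point is charged to its nearest center. Lloyd's heuristic [2] and the linear time approximation scheme of Kumar et al. [3] read all $nd$ entries. In general this is unavoidable, since a single huge entry can create a cluster of its own.

Meyerson et al. [4] avoided this obstacle for $k$-median by assuming that every optimal cluster has at least $\alpha n/k$ points, where $0<\alpha\le1$. Song and Rajasekaran [1] carried the idea over to $k$-means. For constant $\alpha$, they obtain a constant approximation in time $O(dk^5\log^3k)$, independent of $n$. We use the benchmark that underlies this work. Let $\triangle^*$ be the least cost of a partition of $P$ into at most $k$ parts, each having at least $\alpha n/k$ points and served by its centroid. This quantity is defined for every input, and it is the optimal cost under the assumption of [1]. Our own clusters are not required to be large.

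Later work analyzed uniform samples more sharply. Huang et al. [5] showed that $\tilde O(k^2/(\alpha\epsilon^3))$ points give a $(1+\epsilon)$-approximation for $k$-median. Carmel and Krauthgamer [6] study when uniform samples are coresets for $k$-means. The lower bound of Klochkov et al. [7] implies that $k$-means needs $\Omega(1/(\alpha\epsilon^2))$ sample points, already for $k=4$. An algorithm that reads its sample points in full therefore pays $\Omega(d/(\alpha\epsilon^2))$.

A second line of work discards coordinates. Cohen et al. [8] select $O(k/\epsilon^2)$ coordinates that preserve all clustering costs, but they read the whole matrix to do so. Herold et al. [9] find an approximately nearest center from $\tilde O(k/\epsilon^{O(1)})$ coordinates of a point. For arbitrary centers, $\Omega(k/\epsilon^2)$ coordinates are necessary (see Section 3). Bagaria et al. [10] sample coordinates adaptively, with bounds that depend on distance gaps and sub-Gaussian parameters. Reading a few rows in full and the others in part is a known technique in low rank approximation [11, 12]. Fernández et al. [13] prove an $\Omega(nk/\epsilon)$ lower bound for clustering in a different model, where a query returns an inner product.

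We present two algorithms and show that they are essentially the best possible. Throughout, poly denotes a fixed polynomial in $k/(\alpha\epsilon)$, and a tilde hides powers of $\log k$ and $\log(1/\epsilon)$.

- The first algorithm finds the centers from $O(\frac{dk}\alpha(\frac1\epsilon+\log k))+\mathrm{poly}$ entries. This is also its running time, apart from one call to a $k$-means algorithm on an instance of size poly. In the setting of [1] the time is $O(dk\log k)+k^{O(1)}$.
- The second algorithm finds the centers and the assignment from $\tilde O((n+\frac d\alpha)\frac k\epsilon)+\mathrm{poly}$ entries. It rests on the fact that locally optimal centers automatically have few points near their cluster boundaries.

The lower bounds match the leading term of the first algorithm up to a constant, and that of the second up to logarithms. We assume nothing about separation, noise, or the size of individual entries.

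## 2 An Algorithm Independent of $n$ and Optimal in $d$

This algorithm separates two tasks. Finding a subspace that contains good centers takes few points, but they must be read in full. Choosing centers inside that subspace takes many more points, but only a few coordinates of each.

We work in the real arithmetic model. Fix a $\gamma$-approximation algorithm for $k$-means, called the *solver*, where $\gamma\ge1$ is a constant. Exhaustive search gives $\gamma=1$. We assume that $\epsilon$ is below a small constant and prove the ratio $\gamma+O(\epsilon)$; rescaling $\epsilon$ then gives $\gamma+\epsilon$.

Put $p=\alpha/k$ and $\ell=\lceil1/\epsilon\rceil$. For $G\subseteq P$ write $\mu(G)=|G|/n$ and $\int_Gf=\frac1n\sum_{x\in G}f(x)$, omitting $G$ when $G=P$. Fix a partition attaining $\triangle^*$, and let $o(x)$ be the centroid of the part containing $x$.

Points are drawn uniformly and independently. The letter $C$ stands for a large constant, which may differ between occurrences. A statement holds *typically* if its failure probability can be made an arbitrarily small constant by enlarging $C$ and the constants hidden in $O(\cdot)$. We use only a bounded number of such statements, so they hold together with probability at least $9/10$.

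As in [1], the starting point is a fact from Inaba et al. [14].

**Lemma 1.** [14] *Let $G$ have centroid $o$, and let $c$ be the mean of $\ell$ random points of $G$. Then*

$$\int_G\|x-c\|^2=\int_G\|x-o\|^2+\mu(G)\|c-o\|^2,$$

*and the last term has expectation $\frac1\ell\int_G\|x-o\|^2$.*

Let $A$ be a sample of $m=\lceil C(1/\epsilon+\log k)/p\rceil$ points. Let $V$ be its linear span and $\Pi$ the orthogonal projection onto $V$.

**Lemma 2.** *Typically,*

$$\int\|x-\Pi o(x)\|^2\le(1+O(\epsilon))\triangle^*,\qquad \int \mathrm{dist}(x,A)^2=O(\triangle^*),\qquad \max_{a\in A}\|a-o(a)\|^2=O(m\triangle^*).$$

*Proof.* By Chernoff bounds, typically every part receives at least $\ell$ sample points. Condition on the part in which each draw falls. The mean of the first $\ell$ points of a part lies in $V$, so it is no closer to the centroid $o$ than $\Pi o$ is. Lemma 1 and Markov's inequality, applied to the sum of the excess costs, give the first bound. Lemma 1 with one point in place of $\ell$ gives the second. The third holds because, without conditioning, $\sum_{a\in A}\|a-o(a)\|^2$ has expectation $m\triangle^*$. □

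Put $\rho_G=\int_G\|x-\Pi x\|^2$ and $\rho=\rho_P$. Lemma 2 implies $\rho=O(\triangle^*)$. Next we approximate $\Pi x$ from a few coordinates of $x$. The method is leverage score regression [11], with the scores estimated as in [15, 16].

**Lemma 3.** *From $A$ we can compute, in time $O(md)+\mathrm{poly}$, an $s\times d$ matrix $S$ with $s=\lceil Cm^2/\epsilon^2\rceil$ and one nonzero entry per row, such that the following typically hold. Here $\hat x$ minimizes $\|Sx-Sv\|$ over $v\in V$.*

*(a) $\|Sv\|^2=(1\pm\epsilon)\|v\|^2$ for all $v\in V$.*

*(b) $\int\|\hat x-\Pi x\|^2=O(\epsilon^2\rho)$.*

*(c) $\int\|Sx-S\hat x\|^2=O(\rho)$.*

*Proof.* The case $V=\{0\}$ is trivial. Otherwise let the columns of $U$ be an orthonormal basis of $V$, and let $u_i$ be the $i$th row of $U$. Let $\pi$ be a distribution on coordinates with $\pi_i>0$ whenever $u_i\ne0$. Choose each row of $S$ independently as $e_i^T/\sqrt{s\pi_i}$ with $i\sim\pi$. For every vector $z$ we have $\mathbf E\|Sz\|^2\le\|z\|^2$ and

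$$\mathbf E\|U^TS^TSz-U^Tz\|^2\le\frac1s\sum_{i:u_i\neq 0}\frac{\|u_i\|^2}{\pi_i}z_i^2. \tag{1}$$

Suppose that

$$\sum_i\frac{\|u_i\|^4}{\pi_i}=O(m^2),\qquad \sum_i\frac{\|u_i\|^2}{\pi_i}\int(x-\Pi x)_i^2=O(m\rho). \tag{2}$$

Applying (1) to the columns of $U$ shows that the expected squared Frobenius distance of $U^TS^TSU$ from the identity is $O(m^2/s)$. This gives (a). The normal equations read

$$\hat x-\Pi x=U(U^TS^TSU)^{-1}U^TS^TS(x-\Pi x). \tag{3}$$

Since $U^T(x-\Pi x)=0$, statement (b) follows from (a), (1), (2) and Markov's inequality. Statement (c) follows from $\|Sx-S\hat x\|\le\|S(x-\Pi x)\|$.

It remains to find $\pi$ quickly. There is a random matrix $\Phi$ with $O(m^2)$ rows and one nonzero entry per column that typically preserves all norms in $V$ within a factor $2$ [17]. View $A$ as a $d\times m$ matrix. Compute $\Phi A$, and then a matrix $Y$ such that the columns of $\Phi AY$ are an orthonormal basis of $\Phi V$. The columns of $AY$ form a basis of $V$ with singular values $\Theta(1)$. Hence the $i$th row of $AY$ has norm $\Theta(\|u_i\|)$.

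Take a standard Gaussian matrix $\Gamma$ with three columns and compute $B=A(Y\Gamma)$. Let $\pi_i$ be proportional to the squared norm of the $i$th row of $B$. Then $\|u_i\|^2/\pi_i=O(\|B\|_F^2/\chi_i)$, where $\chi_i$ is a chi-squared variable with three degrees of freedom. Since $\mathbf E\|B\|_F^2=O(m)$ and $\mathbf E[1/\chi_i]=1$, three applications of Markov's inequality give (2). The time is $O(md)+\mathrm{poly}$. □

Let $W=SV$ and $y(x)=S\hat x$. Thus $y(x)$ is the orthogonal projection of $Sx$ onto $W$, and it can be computed from $s$ entries of $x$. By Pythagoras' theorem, Lemma 3, and the inequality $\|a+b\|^2\le(1+\epsilon)\|a\|^2+\frac2\epsilon\|b\|^2$, every $G\subseteq P$ and every $\varphi:G\to V$ satisfy

$$\int_G\|x-\varphi(x)\|^2=\rho_G+(1\pm O(\epsilon))\int_G\|y(x)-S\varphi(x)\|^2\pm O(\epsilon\triangle^*). \tag{4}$$

Put $o'(x)=S\Pi o(x)$, $O'=o'(P)$ and $g(x)=\mathrm{dist}(y(x),O')^2$. By (4) and Lemma 2,

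$$\rho+\int g\ \le\ \rho+\int\|y-o'\|^2\ \le\ (1+O(\epsilon))\triangle^*. \tag{5}$$

A sample cannot measure the cost of rare, distant points. The next lemma shows that such points may be set aside.

**Lemma 4.** *Let $z$ and $c$ map $P$ into a Euclidean space, with $c$ constant on each part. Let $K$ be a finite nonempty set in that space, and let $\mu(P\setminus G)\le\epsilon^2p/2$. Put $B=\int\|z-c\|^2+\int_G\mathrm{dist}(z,K)^2$. Then $\mathrm{dist}(c(x),K)^2\le4B/p$ for all $x$, and*

$$\int_{P\setminus G}\mathrm{dist}(z,K)^2\le(1+\epsilon)\int_{P\setminus G}\mathrm{dist}(z,c(P))^2+4\epsilon B .$$

*Proof.* Each part meets $G$ in a set of measure at least $p/2$. Integrating $\mathrm{dist}(c,K)^2\le2\|z-c\|^2+2\,\mathrm{dist}(z,K)^2$ over this set gives the first claim. Consequently,

$$\mathrm{dist}(z,K)^2\le(1+\epsilon)\,\mathrm{dist}(z,c(P))^2+\frac{8B}{\epsilon p}.$$

Integrate this over $P\setminus G$. □

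Let $h(x)=\mathrm{dist}(y(x),SA)$. Draw $m_1=\lceil C/(\epsilon^2p)\rceil$ points, let $R$ be the largest value of $h$ among them, and put $I=\{x:h(x)\le R\}$. Set $M=m+m_1$ and $\zeta=\epsilon^2/(kM)$.

Consider the sets $\{x\in I:y(x)\in Q\}$, where $Q$ is an intersection of at most $k$ halfspaces or complements of balls in $W$. This family has VC dimension $O(mk\log 2k)$ [18]. By the Vapnik–Chervonenkis theorem [19], a fresh sample $T$ of size poly typically estimates the measures of all these sets within $\zeta$. For $K\subset W$ let

$$F(K)=\int_I\mathrm{dist}(y,K)^2,\qquad \hat F(K)=\frac1{|T|}\sum_{x\in T\cap I}\mathrm{dist}(y(x),K)^2 .$$

**Lemma 5.** *Typically $\mu(P\setminus I)\le\epsilon^2p/4$, and $g=O(M\triangle^*)$ on $I$. Moreover, every set $K\subset W$ of at most $k$ centers with $\hat F(K)\le e^\epsilon\gamma\hat F(O')$ satisfies*

$$F(K)\le\gamma\int_Ig+O(\epsilon\triangle^*),\qquad \rho+\int\mathrm{dist}(y,K)^2\le(\gamma+O(\epsilon))\triangle^* .$$

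*Proof.* By symmetry, $\mathbf E\,\mu(P\setminus I)\le1/(m_1+1)$. Also $\mathbf ER^2\le m_1\int h^2$, and $\int h^2=O(\triangle^*)$ by (4) and Lemma 2. For $x\in I$, the point $y(x)$ is within $R$ of some $Sa$ with $a\in A$, and $\|Sa-o'(a)\|\le2\|a-o(a)\|$. Markov's inequality and Lemma 2 now give the first two claims.

Apply Lemma 4 with $z=y$, $c=o'$ and $G=I$. Together with the bound on $g$, it shows that $\mathrm{dist}(y,K)^2=O(M)(\triangle^*+F(K))$ on $I$. The sample estimates the measure of each set $\{x\in I:\mathrm{dist}(y,K)^2>v\}$ within $\zeta$. Integrating over $v$, we get

$$|\hat F(K)-F(K)|\le\epsilon(\triangle^*+F(K))$$

for all sets $K\subset W$ of at most $k$ centers. Using this for $K$ and for $O'$ gives the bound on $F(K)$. Lemma 4 then bounds the cost on $P\setminus I$ by $\int_{P\setminus I}g+O(\epsilon\triangle^*)$, and (5) completes the proof. □

This leads to Algorithm 1:

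1) Draw the sample $A$ and read it in full.

2) Compute the matrix $S$ of Lemma 3.

3) Draw $m_1$ points and compute $R$.

4) Draw $T$, and run the solver in the space $W$ on the points $y(x)$, $x\in T\cap I$. Call its centers $K_0$.

5) Put $\omega=\epsilon^2p/(4kM)$ and draw $\lceil C(\ell+\log k)/\omega\rceil$ more points. Give each drawn $x\in I$ to the center of $K_0$ nearest to $y(x)$. For each center that receives at least $\ell$ points, read the first $\ell$ in full and output their mean.

**Theorem 1.** *With probability at least $9/10$, the centers of Algorithm 1 have cost at most $(\gamma+\epsilon)\triangle^*$. The number of entries read is*

$$O\Big(\frac{dk}{\alpha}\Big(\frac1\epsilon+\log k\Big)\Big)+\mathrm{poly}.$$

*The running time obeys the same bound, apart from one call to the solver on an instance of size* poly.

*Proof.* Only $m+k\ell=O(m)$ points are read in full. Every other drawn point costs $s$ entries and poly time. This gives the resource bounds.

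The centers $K_0$ divide $I$ into cells. Let $G$ be the union of the cells that receive at least $\ell$ points in step 5, and let $K$ be the output. By Chernoff bounds, typically $G$ contains every cell of measure at least $\omega$. Then $\mu(P\setminus G)\le\epsilon^2p/2$ and $\int_{I\setminus G}g=O(k\omega M\triangle^*)=O(\epsilon\triangle^*)$.

The centroid of a cell serves it at least as well as the preimage in $V$ of its center does. Condition on the cell in which each draw falls. Lemma 1, equation (4) and Lemma 5 show that typically

$$\int_G\mathrm{dist}(x,K)^2\le\rho_G+\gamma\int_Ig+O(\epsilon\triangle^*).$$

For the other points, apply Lemma 4 with $z(x)=x$ and $c=\Pi o$, and then (4):

$$\int_{P\setminus G}\mathrm{dist}(x,K)^2\le\rho_{P\setminus G}+\int_{P\setminus G}g+O(\epsilon\triangle^*)\le\rho_{P\setminus G}+\int_{P\setminus I}g+O(\epsilon\triangle^*).$$

Add the two bounds and use (5). □

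## 3 An Algorithm Linear in $n+d$

We now assign every point to a center. For arbitrary centers this is expensive. Take $k$ disjoint blocks of $\lfloor1/\epsilon^2\rfloor$ coordinates, and let the centers be their normalized indicator vectors. To serve a random standard basis vector within a factor $1+\epsilon$ one must identify its block, which takes $\Omega(k/\epsilon^2)$ reads.

In this example every point is almost on a cluster boundary. Algorithm 2 first moves the centers until such points are rare. It then eliminates centers for each point in rounds of increasing accuracy. The noise in a point is unknown and may be hidden in a few coordinates, so confidence intervals are not available. Instead, the algorithm uses a tolerance $\theta$ that grows with the effort already spent on the point.

Put $\eta=\epsilon/\log^3(1/\epsilon)$ and $t_u=2^{-u}$. Let $L$ be the least integer with $t_{L-1}\le\eta$. For small $\epsilon$ we have $L=O(\log(1/\epsilon))$, $\eta\ge\epsilon^2$ and $6L^2\eta\le1$. Write $D_{ij}=\|c_i-c_j\|$ for the distance between two centers. Algorithm 2 is the following.

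1) Run steps 1–4 of Algorithm 1 and set $K=K_0$.

2) Put $\kappa=\epsilon^6/(18k^3)$. Apply the following moves while either is possible.
   - If $|K|\ge 2$ and deleting a center leaves the sample cost at most $(1+\epsilon/k)\hat F(K)$, delete it.
   - If replacing some $c_i$ by $c_i\pm2t(c_j-c_i)$, for a power of two $t\in[\epsilon^2,1]$, makes the sample cost less than $(1-\kappa)\hat F(K)$, replace it.

3) Let $\Lambda$ be the average of $\mathrm{dist}(Sx,K)^2$ over $\lceil C/\eta\rceil$ fresh points.

4) For each $x\in P$, put $z=Sx$. One coordinate of $z$ costs one entry of $x$. Start with all centers active and $\theta_{-1}=0$. For $u=0,\dots,L-1$, as long as the number $a_u$ of active centers is at least two, do the following.
   - Put $\lambda_u=\eta\Lambda/(kt_u)$ and $\theta_u=\theta_{u-1}+\lambda_u(a_u-1)$.
   - Estimate the projection of $z$ onto the affine hull of the active centers, using Lemma 7 below with $\beta=\eta t_u/2$. Call the estimate $\tilde z$.
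   - Scan the active centers in order of increasing distance from $\tilde z$. Discard $c_j$ if some $c_i$ already kept in this scan satisfies $\|\tilde z-c_j\|^2-\|\tilde z-c_i\|^2>t_uD_{ij}^2-\theta_u$.

   Assign $x$ to any center that remains active.

5) Output the assignment, with each center replaced by its preimage in $V$ under $S$.

**Theorem 2.** *With probability at least $9/10$, Algorithm 2 returns centers and an assignment of cost at most $(\gamma+\epsilon)\triangle^*$, after reading*

$$O\Big(\frac{dk}{\alpha}\Big(\frac1\epsilon+\log k\Big)+nk\Big(\frac{\log^5(1/\epsilon)}{\epsilon}+\log k\log\frac1\epsilon\Big)\Big)+\mathrm{poly}$$

*entries. Its expected running time is $(n+d)\cdot\mathrm{poly}$, apart from the call to the solver.*

The proof needs three lemmas. For a point $z$ with nearest center $c_*$ (ties are broken by index), define

$$N(z,t)=\big|\{c\in K\setminus\{c_*\}:\ \|z-c\|^2-\|z-c_*\|^2\le t\|c-c_*\|^2\}\big| .$$

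The first lemma bounds this number of near ties. Margin conditions of a similar form are used as hypotheses in statistics [20]. It is also known that optimal cluster boundaries carry no mass [21], and that Hartigan's method leaves gaps between clusters [22]. We need a quantitative bound that holds on every input.

**Lemma 6.** *Step 2 ends after* poly *moves, with $\hat F(K)\le e^\epsilon\gamma\hat F(O')$. On the typical events of Section 2, $\int N(Sx,t)\le22kt$ for every $t\ge\epsilon^2$.*

*Proof.* All deletions together raise $\hat F$ by a factor of at most $e^\epsilon$. The guarantee of the solver implies that $\hat F$ never falls below $\hat F(K_0)/\gamma$. Hence there are $O(1/\kappa)$ replacements, and the cost bound holds.

Fix two final centers $c_i,c_j$ and put $D=D_{ij}$. Deleting $c_i$ raises $\hat F^{1/2}$ by at most $D$. Since this deletion is not allowed, $D>0$ and $\hat F(K)\le9k^2D^2/\epsilon^2$.

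Fix a power of two $t\in[\epsilon^2,1]$. For a sample point $y$ with nearest center $c_i$, let

$$\tau=\frac{\|y-c_j\|^2-\|y-c_i\|^2}{D^2}\ge0 .$$

Moving $c_i$ to $c_i\pm2t(c_j-c_i)$ changes its squared distance from $y$ by $D^2(4t^2\mp2t(1-\tau))$. These two changes sum to $8t^2D^2$. If $\tau\le t$, then in the move with the minus sign we send $y$ to $c_j$ instead, which changes its cost by $\tau D^2$. The two changes then sum to at most $D^2(8t^2-t)$. Points of other clusters do not become more expensive.

Let $w_i$ be the fraction of $T$ that lies in $I$ and has nearest center $c_i$. Let $w_{ij}$ be the fraction that in addition has $\tau\le t$. Neither move is allowed, so

$$-2\kappa\hat F(K)\le D^2(8t^2w_i-tw_{ij}).$$

Therefore

$$w_{ij}\le8tw_i+\frac{18\kappa k^2}{\epsilon^2t}\le8tw_i+\frac tk ,$$

and $\sum_{i\ne j}w_{ij}\le9kt$.

The set counted by $w_{ij}$ is cut out by at most $k$ halfspaces. Passing from $T$ to $P$ thus adds at most $k^2\zeta\le kt$. The points outside $I$ add at most $k\epsilon^2\le kt$. Since $K\subset W$, we have $N(Sx,t)=N(y(x),t)$. This gives the bound $11kt$ for powers of two. Other values $t\le1$ are rounded up, and $t>1$ is trivial. □

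The second lemma is a standard form of the regression used above [11].

**Lemma 7.** *Let $H\subseteq\Re^s$ be the affine hull of $a\ge2$ known distinct points, and let $0<\beta\le1$. From $O(a\log a+a/\beta)$ coordinates of $z$ we can compute $\tilde z\in H$ with*

$$\mathbf E\|\tilde z-\Pi_Hz\|^2\le\beta\,\mathrm{dist}(z,H)^2 .$$

*Proof.* Translate $H$ so that it is a linear subspace, of dimension $a'<a$. Use the construction of Lemma 3 with $q$ rows and the exact scores $\pi_i=\|u_i\|^2/a'$, obtaining a matrix $S'$. By the matrix Chernoff bound [23], the least eigenvalue of $U^TS'^TS'U$ is below $1/2$ with probability at most $a'e^{-q/(8a')}$. This is at most $1/2$ for $q\ge8a\ln 2a$.

Redraw $S'$ until the eigenvalue is at least $1/2$. This test does not read $z$, and the conditioning at most doubles nonnegative expectations. By (1) and (3), the expected squared error is at most $(8a'/q)\,\mathrm{dist}(z,H)^2$. So it suffices that also $q\ge8a/\beta$. □

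The third lemma analyzes step 4 for a single point. The difficulty is that the nearest center may be discarded early, whereas Lemma 6 only controls ties with the nearest center. We put $a_u=1$ for all rounds after an early stop.

**Lemma 8.** *Fix $z$, and put*

$$r=\mathrm{dist}(z,K),\qquad N_u=N(z,115Lt_u),\qquad \Psi(z)=\eta\Lambda+2\sum_{u<L}\lambda_uN_u .$$

*The center $c$ chosen in step 4 satisfies*

$$\mathbf E\|z-c\|^2-r^2=O(L^2\eta r^2+L\Psi(z)).$$

*Moreover, for each $u<L$,*

$$\mathbf E[a_{u+1}-1]\le N_u+\frac{2L\eta r^2+\Psi(z)}{L\lambda_u},$$

*where $0/0$ is read as $0$ and a positive number divided by $0$ as $\infty$.*

*Proof.* Write $f(c)=\|z-c\|^2$. In round $u$, let $H$ be the hull of the active centers and put $\xi_u=2\|\tilde z-\Pi_Hz\|^2/t_u$. For active $c_i,c_j$, the quantity $\|\tilde z-c_j\|^2-\|\tilde z-c_i\|^2$ differs from $f(c_j)-f(c_i)$ by at most

$$2\|\tilde z-\Pi_Hz\|D_{ij}\le\tfrac12t_uD_{ij}^2+\xi_u .$$

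Hence, if $c_i$ causes $c_j$ to be discarded,

$$f(c_i)+\tfrac12t_uD_{ij}^2\le f(c_j)+\theta_u+\xi_u. \tag{6}$$

If two distinct centers $c_i,c_j$ both survive the round,

$$t_uD_{ij}^2\ge\theta_u\qquad\text{and}\qquad|f(c_j)-f(c_i)|\le\tfrac32t_uD_{ij}^2+\xi_u. \tag{7}$$

Put $X_u=\sum_{v\le u}\xi_v$ and $Z_u=L\theta_u+X_u$. Let $\theta,X,Z$ denote the final values of $\theta_u,X_u,Z_u$.

*Cost of the survivors.* We follow a representative $w$, which starts at the nearest center $c_*$. Whenever $w$ is discarded, it moves to the center that caused this. Let $\delta_v$ be the length of its move in round $v$. Summing (6) shows that after round $u$,

$$f(w)+\tfrac12\sum_{v\le u}t_v\delta_v^2\le r^2+Z_u. \tag{8}$$

Since $f(w)\ge r^2$ and $\sum_{v\le u}1/t_v\le2/t_u$, the Cauchy–Schwarz inequality gives $t_u\|w-c_*\|^2\le4Z_u$. Now compare any survivor $c$ with $w$. By (7), (8) and the doubled triangle inequality,

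$$f(c)\le r^2+3t_u\|c-c_*\|^2+14Z_u. \tag{9}$$

*Number of survivors.* Suppose first that $X_u\le L\theta_u$. Let $c'$ be a survivor closest to $c_*$. Every other survivor $c$ differs from $c_*$ and satisfies

$$\theta_u\le t_u\|c-c'\|^2\le4t_u\|c-c_*\|^2 .$$

As $Z_u\le2L\theta_u$, inequality (9) gives $f(c)-r^2\le115Lt_u\|c-c_*\|^2$. Thus $a_{u+1}-1\le N_u$.

If instead $X_u>L\theta_u$, then $\lambda_u(a_{u+1}-1)\le\lambda_u(a_u-1)\le\theta_u<X/L$. In both cases,

$$a_{u+1}-1\le N_u+\frac X{L\lambda_u}. \tag{10}$$

*Total noise.* We have $\lambda_0k=\eta\Lambda$ and $\lambda_{u+1}=2\lambda_u$. Summing (10) therefore gives $\theta\le\Psi(z)+2X$, which also holds trivially when $\Lambda=0$. Hence

$$Z\le L\Psi(z)+3LX .$$

At the start of a round the representative is active, so $\mathrm{dist}(z,H)^2\le f(w)$. By Lemma 7 and (8), each round contributes at most $\eta(r^2+\mathbf EZ)$ to $\mathbf EX$. Thus

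$$\mathbf EX\le L\eta\,\big(r^2+L\Psi(z)+3L\,\mathbf EX\big).$$

The expectation is finite, because $f(w)\le\max_{c\in K}f(c)$. Using $6L^2\eta\le1$, we obtain $\mathbf EX\le2L\eta r^2+\Psi(z)$. With (10), this proves the second claim.

If the process stops early, the chosen center is $w$, and (8) gives $f(c)\le r^2+Z$. Otherwise (9) holds with $t_u\le\eta$. Since $\|c-c_*\|^2\le4f(c)$, we get $(1-12\eta)f(c)\le r^2+14Z$. The first claim now follows from the bounds on $Z$ and $\mathbf EX$. □

We can now prove Theorem 2.

*Proof.* Let $r(x)=\mathrm{dist}(Sx,K)$. For $c\in W$,

$$\|Sx-c\|^2=\|y(x)-c\|^2+\|Sx-y(x)\|^2. \tag{11}$$

So Lemmas 3(c), 5 and 6 give $\int r^2=O(\triangle^*)$. By Markov's inequality, typically $\Lambda=O(\triangle^*)$.

We also need a lower bound on $\Lambda$. Let $v$ be the least number with $\mu(r^2>v)\le\eta$. The function $\min(r^2,v)$ has mean $\nu\ge\eta v$ and second moment at most $v\nu\le\nu^2/\eta$. By Chebyshev's inequality, typically $\Lambda\ge\nu/2$. Therefore

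$$\int_{\{r^2\le v\}}r^2\le2\Lambda. \tag{12}$$

Lemma 6 gives $\int N_u=O(Lkt_u)$, and hence $\int\Psi(Sx)=O(L^2\eta\Lambda)$.

*Cost.* By Lemma 8, the expected average excess over the nearest-center cost is $O(L^3\eta\triangle^*)=O(\epsilon\triangle^*)$. The excess is nonnegative, so Markov's inequality applies. By (11), it is the same for the points $y(x)$ as for the points $Sx$. Equation (4) and Lemma 5 now bound the cost of the output by $(\gamma+O(\epsilon))\triangle^*$.

*Entries read.* For points with $r^2>v$ we use $a_{u+1}\le k$. They contribute at most $\eta k\le2kt_u$ to the average of $a_{u+1}-1$. For the other points we use Lemma 8 and (12). Together these give

$$\int\mathbf E[a_{u+1}-1]=O(Lkt_u).$$

Also $a_0\le k$. Round $u$ reads $O\big((a_u-1)(\log k+\frac1{\eta t_u})\big)$ entries. Summing over $u$, the expected average number of entries per point is $O(Lk\log k+L^2k/\eta)$. Markov's inequality gives the stated bound.

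Finally, step 4 works in dimension $s$ and takes expected time poly per point. Step 5 takes time $O(dmk)+\mathrm{poly}$. □

## 4 Lower Bounds

In this section an algorithm may be adaptive and randomized, and its computation is free. It reads at most $Q$ entries and must achieve cost at most $(1+\epsilon)\triangle^*$ with probability at least $2/3$. Call an input *balanced* if it satisfies the assumption of [1], that is, some optimal $k$-clustering has at least $pn$ points in every cluster.

**Theorem 3.** *Let $k\ge2$ and $\alpha,\epsilon\le1/4$. Let $n\ge Ck(1/\epsilon+\log k)/\alpha$ be a multiple of $k$.*

*(a) Finding the centers requires $Q=\Omega(dk/(\alpha\epsilon))$.*

*(b) Finding the centers requires $Q=\Omega\big(dk/\epsilon+(dk\log k)/\alpha\big)$, even on balanced inputs.*

*(c) If $d\ge k/\epsilon$, finding the centers and the assignment requires $Q=\Omega(nk/\epsilon)$, even on balanced inputs.*

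Most of the proof uses one observation.

**Lemma 9.** *Let $P_0$ consist of $k$ distinct points, each repeated at least $pn$ times. Let $P_1$ be a random input in which each entry differs from that of $P_0$ with probability at most $\delta$. If the zero-cost solution of $P_0$ is never a correct output for $P_1$, then $Q\ge1/(3\delta)$.*

*Proof.* On $P_0$, only the zero-cost solution is correct. Run the algorithm on both inputs with the same random choices. With probability at least $2/3-Q\delta$, the run on $P_0$ returns this solution and reads no changed entry. In that case the run on $P_1$ fails. Hence $2/3-Q\delta\le1/3$. □

We turn to the theorem. In its proof, costs are not divided by $n$.

*Proof.* (a) Let $P_0$ have $w=\lceil pn\rceil$ points at each of $e_1,2e_1,\dots,(k-1)e_1$, and all other points at the origin. More than $2n/3$ points are at the origin. Choose $b=\lceil2\epsilon w\rceil$ of them at random, choose one random coordinate $q$, and move the chosen points to $he_q$ for a large $h$.

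As $h\to\infty$, the old centers cost $(1+o(1))bh^2$. Joining the moved points to the cluster at $e_1$ gives a partition whose parts all have at least $pn$ points. Its cost is $(1+o(1))bh^2w/(w+b)$. The ratio tends to $1+b/w\ge1+2\epsilon$, so Lemma 9 applies with $\delta=O(\epsilon p/d)$.

(b) For the first term, let $P_0$ have $w=n/k$ points at each of $k$ very distant locations. Choose a random location, $b=\lceil2\epsilon w\rceil$ random points there, and one random coordinate. Add $1$ to that coordinate of those points. The $k$ groups still form the optimal clustering, and its cost is $b(1-b/w)\le(1-2\epsilon)b$. The old centers cost $b$. Lemma 9 applies with $\delta=b/(nd)=O(\epsilon/(kd))$.

For the second term, give each point an independent label. Each label $j\in\{1,\dots,k-1\}$ has probability $2p$, and label $0$ has the remaining probability, which is at least $1/2$. Points with label $0$ are at the origin. Points with label $j\ge1$ are at $h_je_{q_j}$, where the coordinates $q_j$ and the heights $h_j\in[1,2]$ are uniform and independent. Call this input $P$. Let $P^{(j)}$ be obtained from it by moving the points with label $j$ to the origin. With probability at least $0.99$, all these inputs are balanced and have $\triangle^*=0$.

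Say that a run *sees* $i$ if it reads a nonzero entry of a point with label $i$. A run that does not see $i$ outputs $h_ie_{q_i}$ with probability zero. So the run on $P$ sees all labels $i\geq 1$ with probability at least $0.66$. Likewise, the run on $P^{(j)}$ sees all of them except $j$ with probability at least $0.66$.

Condition on the random choices of the algorithm and on all data of the labels other than $0$ and $j$. This fixes the run on $P^{(j)}$. Suppose it reads $Q_q$ entries in column $q$. Each zero row of $P^{(j)}$ has label $j$ independently with probability at most $4p$. By Jensen's inequality, the run avoids all entries where $P$ and $P^{(j)}$ differ with probability at least

$$\frac1d\sum_q(1-4p)^{Q_q}\ge e^{-8pQ/d}.$$

Thus, with probability at least $0.66\,e^{-8pQ/d}$, the run on $P$ sees exactly the labels $i\ge1$ other than $j$. These $k-1$ events are disjoint, and their total probability is at most $0.34$. Therefore

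$$Q\ge\frac d{8p}\ln\big(1.9(k-1)\big).$$

(c) Take $k$ disjoint blocks of $b=\lfloor1/(2\epsilon)\rfloor$ coordinates, with normalized indicator vectors $v_1,\dots,v_k$. Let $P_0$ have $n/k$ copies of each $v_i$. Choose one random point, say a copy of $v_i$, and one random coordinate in a block $j\ne i$. Set this entry to $2\sqrt b$.

The old solution now costs $4b$. Assigning the changed point to $v_j$ costs $4b-2$ and leaves at least $pn$ points in each part. The ratio of these costs exceeds $1+\epsilon$.

The new input is balanced. Indeed, since $n/k\ge C/\epsilon$, any solution of cost at most $4b$ has a center within distance $1/4$ of each of $v_1,\dots,v_k$. So every optimal cluster has at least $n/k-1$ points. Lemma 9 applies with $\delta=1/(n(k-1)b)$. □

## 5 Conclusion

We have determined how much of the input is needed for $(1+\epsilon)$-approximate $k$-means clustering, measured against the best clustering with clusters of size at least $\alpha n/k$. Let $k\ge2$, $\alpha\le1/4$ and $n\ge\mathrm{poly}$. For $d\ge\mathrm{poly}$, the centers take $\Theta(\frac{dk}\alpha(\frac1\epsilon+\log k))$ entries. For $d\ge k/\epsilon$, the complete clustering takes $\tilde\Theta((n+\frac d\alpha)\frac k\epsilon)$ entries. Any polynomial time constant approximation can serve as the solver, at a loss of $\epsilon$ in its ratio.

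Three gaps remain. The logarithmic factors in Theorem 2 may be removable. We have not optimized the additive term poly, which dominates Theorem 1 in low dimension. Finally, if the input is promised to be balanced, our bounds match for constant $\alpha$, as in [1]. We do not know whether this promise allows a better joint dependence on $\alpha$ and $\epsilon$.
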